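# Best-of-Both-Worlds Algorithms for Multi-Player Bandits without Collision Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a best-of-both-worlds strategy for $m$ players who share $K$ arms, cannot observe collisions, and have neither a communication channel nor shared randomness. Against every oblivious adversary, its regret is $\widetilde O(mK\sqrt T)+\mathrm{poly}(K,\ln T)$. On stochastic Bernoulli instances, the same strategy matches the asymptotic lower bound for a centralized learner, including the constant in front of $\ln T$. Under corruption of unknown size $C$, its regret is $\widetilde O(1+\sqrt C)$ for each fixed instance. To our knowledge, no earlier multi-player strategy combines square-root adversarial regret with even polylogarithmic stochastic regret, with or without collision information. The main ingredient is an exponential-weights learner whose entropy determines how long the players may go without communicating.

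## 1 Introduction

In a *multi-player bandit*, several players repeatedly choose among the same arms, and players who choose the same arm earn nothing. The standard example is a group of radios sharing channels. In the hardest feedback model, a player sees only its own reward, so a collision looks exactly like a bad arm.

Logarithmic regret is known in this model for stochastic rewards, and Gan (2026) recently obtained square-root regret for adversarial rewards. These results use different strategies. A centralized learner can obtain both rates without knowing the regime (Zimmert, Luo and Wei, 2019). We ask whether decentralized players can do the same.

**Challenges.**

- **Coordination costs regret.** Synchronizing $\sqrt T$ times through collisions rules out logarithmic stochastic regret. Freezing the arms between synchronizations runs into the $T^{2/3}$ barrier for bandits with switching costs (Dekel et al., 2014).
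- **An adaptive schedule requires agreement.** If synchronization times depend on the data, they must themselves be communicated. The adversary can delay any message indefinitely by setting all rewards to zero.

**Contributions.**

- **One strategy for all regimes.** Theorem 2.1 answers the question for any number of players. It also shows that decentralization and adversarial robustness together cost nothing in the leading stochastic term.
- **Learning with entropy-dependent synchronization.** We update exponential weights only between epochs. A local rule inside randomly drawn pairs of arms cancels the error caused by stale weights. The resulting regret is proportional to the number of epochs, which is $\widetilde O(\sqrt{mT})$ in general and polylogarithmic on stochastic instances.

### 1.1 Related Work

Three lines of research are relevant.

**(i) Stochastic Multi-Player Bandits.** Boursier and Perchet (2019) used deliberate collisions to communicate. With collision information, Wang et al. (2020) matched the centralized lower bound of Anantharam, Varaiya and Walrand (1987) by letting one player do all the exploration, as we do in Algorithm 1. Lugosi and Mehrabian (2022) and Huang, Combes and Trinh (2022) obtained logarithmic regret without collision information.

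**(ii) Adversarial Multi-Player Bandits.** With collision information, Alatur, Levy and Krause (2020) obtained $\widetilde O(T^{2/3})$ regret using exponential weights on $m$-sets, and Bubeck et al. (2020) obtained $\widetilde O(\sqrt T)$ for two players. Without it, the latter obtained $\widetilde O(T^{1-1/(2m)})$, and Shi and Shen (2021) studied coding over the one-sided collision channel.

The closest work is Gan (2026), which obtains square-root regret in our model. Two ideas used in Section 3 appear there: charging communication delays to the number of rewarded arms, and creating shared randomness through a fixed public table. We give a complete construction that supports data-dependent schedules and unequal starting times.

**(iii) Best-of-Both-Worlds Learning.** Testing a stochastic hypothesis and switching algorithms when it fails goes back to Bubeck and Slivkins (2012) and Auer and Chiang (2016). We also use the self-bounding argument of Zimmert and Seldin (2021). Our epoch rule adapts the entropy-dependent learning rates and stability–penalty matching of Ito, Tsuchiya and Honda (2022, 2024). Li et al. (2025) use such rates for semi-bandits and bound the entropy of the mean action by its suboptimal mass. Lemma 2.5 uses a bound of the same kind.

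| | Collision information | Adversarial | Stochastic | Corrupted |
|---|---|---|---|---|
| Wang et al. (2020) | yes | – | $\ln T$, optimal constant | – |
| Huang et al. (2022) | no | – | $O(\ln T)$ | – |
| Bubeck et al. (2020) | no | $\widetilde O(T^{1-1/(2m)})$ | – | – |
| Gan (2026) | no | $\widetilde O(\sqrt T)$ | – | – |
| **This paper** | no | $\widetilde O(\sqrt T)$ | $\ln T$, optimal constant | $\widetilde O(1+\sqrt C)$ |

*Table 1: Dependence on $T$ and $C$. A dash means that we know of no guarantee specific to that regime.*

## 2 Best-of-Both-Worlds Algorithm for Multi-Player Bandits

Let $2\le m<K$ and $\Lambda=\lceil\log_2(KT)\rceil$. Let $\mathcal A$ be the family of $m$-subsets of $[K]$. We identify sets with their indicator vectors and read arm indices cyclically.

**Interaction Protocol.** In round $t\in[T]$, each player pulls one arm. A player alone on arm $i$ receives $r_t(i)\in[0,1]$, and colliding players receive $0$. Each player observes only the amount it receives. If $S_t$ is the set of arms pulled by exactly one player, the regret is
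$$R_T=\max_{A\in\mathcal A}\ \mathbb E\sum_{t=1}^T r_t\cdot(A-S_t).$$

**Assumption 1.** The players know $K,m,T$ and their own indices, and they use independent private randomness. The reward table $(r_t)_{t\le T}$ is independent of that randomness.

In the *adversarial regime*, the table is otherwise arbitrary. For the other regimes, fix $\mu\in[0,1]^K$, indexed for the analysis so that $\mu_1\ge\dots\ge\mu_K$. Assume $\Delta=\mu_m-\mu_{m+1}>0$, and put $A^\star=[m]$. In the *stochastic regime*, the vectors $r_t$ are i.i.d. with mean $\mu$. In the *corrupted regime*,
$$\mathbb E\sum_{t=1}^T\big\|\mathbb E[r_t\mid r_1,\dots,r_{t-1}]-\mu\big\|_1\le C.$$

Each player replaces an observation $y$ by a private Bernoulli$(y)$ draw. At most one player sees any entry of the table, so this is equivalent to rounding the table itself. Rounding preserves expected rewards and, by Jensen's inequality, the corruption bound. We therefore assume binary rewards and call an observed $1$ a *success*.

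Player 1 is the *leader*, and the others are *followers*. They begin with Algorithm 1, which commits to a candidate set and monitors it. Put $u=\lceil\Lambda^{1/4}\rceil+1$, $\varepsilon=1/u$ and $D=K\Lambda^3$.

**Algorithm 1: Commit and monitor.**

1. *Estimate.* The leader pulls each arm $i$ for $u^3$ rounds while the followers pull $i+1$. Let $\hat A$ contain the $m$ arms with the largest empirical means $\hat\mu_i$. The leader keeps the one with the $m$-th largest mean $\hat\mu_{(m)}$ and assigns the others to the followers. It sets $\lambda=\max\{2\varepsilon,\ \varepsilon\lfloor\hat\mu_{(m)}/\varepsilon\rfloor-2\varepsilon\}$. For $i\notin\hat A$, it lets $\nu_i$ be the point of $[\varepsilon,\lambda-\varepsilon]$ nearest to $\hat\mu_i$, and sets $V_i=1$ and $\kappa_i=(\lambda-\nu_i)/(\lambda(1-\lambda))$.
2. *Announce.* For each follower $j$, arm $i$ and $l\in[u]$, there is a scheduled block of $u$ rounds in which $j$ pulls $i$. The leader also pulls $i$, unless $i$ is assigned to $j$ and $\lambda=l\varepsilon$. All remaining players pull $i+1$. A success in such a block tells $j$ its arm and $\lambda$. A follower with no such success raises an alarm at the end of this step.
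3. *Monitor.* Each player pulls its assigned arm, except that in each round the leader instead samples arm $i\notin\hat A$ with probability $1/(K\Lambda^{10}V_i)$. On observing $y$ there, it multiplies $V_i$ by $1+\kappa_i(\lambda-y)$.
4. *Test.* A player raises an alarm if it received less than $\lambda\Lambda^3$ in a window of $\Lambda^3$ consecutive monitoring rounds. The leader also raises one if some $V_i\le\Lambda^{-10}$, or if it has sampled outside $\hat A$ a total of $\Lambda^2$ times.
5. *Switch.* After raising an alarm, a player pulls each arm for $\Lambda^3$ consecutive rounds. It then starts the scheme of Section 3 with fresh randomness.

That scheme implements Algorithm 2, which we first describe as if communication were free. For $L\in\mathbb R^K$ and $\beta>0$, define
$$\Phi_\beta(L)=\beta\ln\sum_{A\in\mathcal A}\exp(-L\cdot A/\beta),\qquad P_{\beta,L}(A)\propto\exp(-L\cdot A/\beta).$$
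Let $H$ denote Shannon entropy. Let $p$ be the smallest power of two with $p\ge K^2T$, and let $k$ be a sufficiently large even constant multiple of $\Lambda$. The parameter $W\ge\max\{K,\Lambda\}$ will bound the cost of one synchronization. Set $r_t=0$ for $t>T$.

**Algorithm 2: Exponential weights with entropy-dependent epochs.** Start in round $t_1$ with $L_0=0$ and $n_0=0$. For $e=1,2,\dots$, while $t_e\le T$:

1. *Length.* Let $n_e$ be the smallest integer $n\in(n_{e-1},T]$ such that
$$(n-n_{e-1})\,H(P_{16n,L_{e-1}})\ge W,\tag{1}$$
or $n_e=T$ if there is none. Put $t_{e+1}=t_e+n_e$, $I_e=[t_e,t_{e+1})$ and $P_e=P_{16n_e,L_{e-1}}$. Let $z$ be the mean of $P_e$.
2. *Slots.* Put $G_i=\lfloor\sum_{l\le i}((p-K)z_l+m)\rfloor$, so that $G_0=0$ and $G_K=mp$. Arm $i$ owns slots $G_{i-1},\dots,G_i-1$. Put $q_i=(G_i-G_{i-1})/(2p)$.
3. *Pairs.* Draw $A,A'$ independently from $P_e$. Match $A\setminus A'$ to $A'\setminus A$ uniformly at random, and pair each arm of $A\cap A'$ with itself. Give one pair to each player $j$, and draw $c_j,c'_j$ independently and uniformly from that pair.
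4. *Times.* Draw $\tau$ uniformly from $I_e$. Independently, draw a $k$-wise independent sequence $(Z_t)_{t\le2T}$, uniform on $\{0,\dots,2p-1\}$.
5. *Play.* A round $t\in I_e$ with $Z_t<p$ is an *exploration round*. In it, the players pull the owners of slots $Z_t,p+Z_t,\dots,(m-1)p+Z_t$. In any other round, player $j$ pulls $c_j$ if $t\le\tau$, or if $\tau$ was a non-exploration round in which $j$ succeeded. Otherwise it pulls $c'_j$.
6. *Update.* The players report their successes in exploration rounds. Set $L_e=L_{e-1}+\hat v$, where $q_i\hat v_i$ is the number of scheduled explorations of arm $i$ minus its reported successes.

The slots implement systematic sampling (Madow, 1949). Each arm owns between $1$ and $p$ consecutive slots, so Step 5 has no collisions. Arm $i$ is explored with probability $q_i$ in each round, and
$$q_i\ge(1-K/p)z_i/2\ge z_i/4.\tag{2}$$

Write $\mathrm{kl}$ for the Bernoulli Kullback–Leibler divergence.

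**Theorem 2.1 (Best-of-both-worlds guarantee).** Let $\Gamma=mK^2\Lambda^5$. Algorithm 1, followed after an alarm by the scheme of Section 3, satisfies the following.

(i) In the adversarial regime, $R_T=O\big(\sqrt{m\Gamma T}+K^{12}\Lambda^{11}\big)$.

(ii) In the stochastic regime,
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le c(\mu):=\sum_{i>m}\frac{\mu_m-\mu_i}{\mathrm{kl}(\mu_i,\mu_m)}.$$

(iii) In the corrupted regime, $R_T=O\big(\Gamma/\Delta+\sqrt{\Gamma C/\Delta}+K^{12}\Lambda^{11}\big)$.

The constants in (i) and (iii) are universal, and the strategy does not use $\mu$, $\Delta$ or $C$. Part (ii) is optimal for independent Bernoulli arms: even a centralized learner with subpolynomial regret on all such instances has $\liminf R_T/\ln T\ge c(\mu)$ (Anantharam et al., 1987).

### 2.1 Regret Analysis

Let $T_0=O(Ku^3+K^2u^2)$ be the length of Steps 1–2 of Algorithm 1. Let $\sigma$ be the round at whose end the first alarm is raised, with $\sigma=T$ if there is none.

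The variable $V_i$ has two interpretations. It is a likelihood ratio, which gives the constant $c(\mu)$. Because arm $i$ is sampled at a rate proportional to $1/V_i$, the difference $V_i-1$ is also a scaled unbiased estimate of $\sum_t(\lambda-r_t(i))$. Its boundedness from below makes monitoring safe on every table.

**Lemma 2.2 (Safety of monitoring).** For every table, every outcome of Steps 1–2 and every $A\in\mathcal A$, the expected regret against $A$ in rounds $(T_0,\sigma]$ is $O(K^2\Lambda^{11})$. Unless the game ends first, every player raises an alarm by round $\sigma+D$.

**Lemma 2.3 (Efficiency of monitoring).** Fix a stochastic instance. There is an event $\mathcal E$, determined by Steps 1–2, with $\Pr(\mathcal E^c)\le\exp(-\Omega(\Lambda^{1/4}))$. Given $\mathcal E$, an alarm has probability $O(\Lambda^{-5})$, and the expected regret in $(T_0,\sigma]$ is at most $(c(\mu)+o(1))\ln T$. Constants here depend on the instance.

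We analyze Algorithm 2 in an *ideal game*. The *mass* of a set $J$ of rounds is $M(J)=\sum_{t\in J}\|r_t\|_1$. It bounds the regret that can be incurred in $J$. Put $d_0=0$ and
$$d_e=\max\{d_{e-1},M([t_e-1])\}+W,\qquad J_e=\{t\in I_e:M([t])\le d_e\}.$$
The set $J_e$ will contain all rounds of epoch $e$ that communication disturbs.

Let $\omega_1,\dots,\omega_T$ be independent random strings, where $\omega_s$ supplies the draws for an epoch starting in round $s$. Let $\mathcal F_t$ be generated by $r_1,\dots,r_t$, by $\omega_1,\dots,\omega_t$, and by side randomness independent of all rewards and strings. In an ideal game:

- the event $\{t_1=t\}$ belongs to $\mathcal F_{t-1}$;
- Step 5 is executed exactly, producing sets $A_t\in\mathcal A$;
- successes in a round $t\in J_e$ may be omitted from the reports by any $\mathcal F_t$-measurable rule.

Let $E$ be the number of epochs, and define
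$$R^\circ(A)=\mathbb E\sum_{t=t_1}^Tr_t\cdot(A-A_t),\qquad N(A)=\mathbb E\sum_{t=t_1}^T|A_t\setminus A|.$$

Keeping the weights fixed for $n$ rounds at temperature $16n$ normally costs a variance term of order $n$. The rule inside the pairs earns this term back, which gives the following bound.

**Lemma 2.4 (Cost per epoch).** In every ideal game, $\sum_eM(J_e)\le WE$, and $R^\circ(A)\le35W\,\mathbb E[E]$ for every $A\in\mathcal A$.

**Lemma 2.5 (Number of epochs).** In every ideal game and for every $A\in\mathcal A$,
$$W\,\mathbb E[E]\le2W+3\Lambda\sqrt{W\min\{mT,\,N(A)\}}.$$

Appendix A.1 proves these lemmas and combines them with Theorem 3.1 below to prove Theorem 2.1.

## 3 Communication Scheme

Each player $j$ has private independent uniform arms $\xi_{t,j}$. It *idles* in round $t$ by pulling $\xi_{t,j}$. A player whose next instruction is undefined pulls arm 1 for the rest of the game.

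**Meetings.** The *plan* for epoch $e$ consists of $t_{e+1}$, $\tau$, the slots, all $c_j,c'_j$, and a seed for $(Z_t)$. A follower's *report* lists its exploration successes by arm. We generate $k$-wise independent sequences by random polynomials over binary fields, so their seeds have $O(\Lambda^2)$ bits. Plans and reports therefore fit in $O(K\Lambda^2)$ bits.

We use $Q=O(mK\Lambda^2)$ *labels*. In the following table, $j$ ranges over followers, $l$ over bit positions, and $x,x'$ over $\{0,1\}$.

| Label | Speaker | Listener |
|---|---|---|
| tick | none | leader |
| "bit $l$ of $j$'s report is $x$" | $j$ | leader |
| "to $j$: the epoch has parity $x'$, and bit $l$ of its plan is $x$" | leader | $j$ |

Suppose for now that the players share a seed for a $k$-wise independent sequence $(Y_t)$. Each $Y_t$ is uniform on $1/\rho$ values, where $1/\rho\in[2KQ,4KQ)$ is a power of two. Exactly one value names each combination $(\alpha,\chi)$ of an arm and a label. The other values are *void*. Set
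$$W_0=20k/\rho,\qquad W=20W_0+2K=O(mK^2\Lambda^3).$$

**Algorithm 3: Meeting $e$.**

1. *Actions.* A player in a meeting idles in void rounds. In a round named $(\alpha,\chi)$, it pulls $\alpha$ if it is the listener, or if it is the speaker and does not endorse $\chi$. Otherwise it pulls $\alpha+1$.
2. *Followers.* A follower endorses the true statements about its report for epoch $e-1$, which is zero when $e=1$. When it succeeds as listener on a label with the parity of $e$, it records the stated bit. It leaves the meeting once it has the whole plan.
3. *Upload.* The leader endorses nothing and records report bits from its successes as listener. After $44k$ successes on ticks, it computes plan $e$.
4. *Download.* The leader endorses the true statements about epoch $e$. It leaves after $44k$ further successes on ticks.
5. *Afterwards.* A player that has left follows plan $e$ in any remaining rounds of $I_e$, then enters meeting $e+1$. If it missed round $\tau$, it treats that round as a failure. Exploration arms go to players in slot order, with one exception: if the round is named $(\alpha,\chi)$ and $\alpha$ is scheduled, its holder and the listener swap assignments.

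The swap prevents players who have left from blocking those still in the meeting.

**Agreeing on the seed.** Let $h=\lceil48K^2\ln(8KT)\rceil$. A *nonce* is an element of $\mathcal N=\{0,1\}^k$. A *message* consists of a nonce, a seed for $(Y_t)$, and a list of $Kh$ nonces. Let $\mathcal W$ be the disjoint union of the nonces and the messages, whose elements we call *words*.

Lemma A.3 supplies a fixed codebook $f_w(t)\in[K]\cup\{\bot\}$ for $w\in\mathcal W$, which the adversary may know. A player *transmits* $w$ by pulling $f_w(t)$, idling when this is $\bot$. It *listens* by idling and discarding every word $w$ for which it succeeds on arm $f_w(t)$ in some round $t$.

For a set $\mathcal U$ of words, put $n(\mathcal U)=\lceil96K^3\ln(KT|\mathcal U|)\rceil$. Define
$$y_0=n(\mathcal N),\qquad y_1=12Ky_0+n(\mathcal W)+2D+4k,\qquad y_{l+1}=50Ky_l\quad(1\le l\le5).$$

**Algorithm 4: Seed agreement.**

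- *Leader.* Idle for $D$ rounds, then begin counting successes. Listen until the count is $y_0$. Form a message from a fresh uniform nonce, a fresh uniform seed, and the list of undiscarded nonces, padded by repetition. Transmit it until the count is $y_3$. Then act as in a meeting, endorsing nothing, until the count is $y_5$. The next round is $t_1$, when the first upload begins.
- *Follower.* Transmit a uniform nonce, and begin counting successes after $2D$ rounds. Once the count is $y_1$, listen until it is $2y_2$. Adopt the seed of the unique undiscarded message whose list contains this nonce. Idle until the count is $y_4$, then enter meeting 1.

An adversary can imitate a transmission by withholding rewards. The nonces let followers reject such imitations, because an oblivious adversary cannot guess them.

**Theorem 3.1 (Simulation of the ideal game).** Suppose the players start Algorithm 4 in fixed rounds at most $D$ apart and follow fixed arm sequences before then. There is an ideal game such that, for every $A\in\mathcal A$, their expected regret against $A$ from the first start onward is at most
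$$R^\circ(A)+2W\,\mathbb E[E]+O(K^{12}\Lambda^3).$$

The proof is in Appendix A.2.

## 4 Concluding Remarks and Limitations

Players who see only their own rewards can match the centralized stochastic constant while retaining square-root adversarial regret and tolerance to corruption.

The adversarial leading term exceeds the centralized rate $\sqrt{mKT}$ by a factor $\widetilde O(\sqrt{mK})$, and the additive terms are large. Seed agreement uses a non-explicit codebook and exhaustive decoding. The guarantees hold in expectation and assume a known horizon and known player indices. The stochastic bounds also require a unique optimal set.

## A Appendix

### A.1 Proofs and Auxiliary Results for Section 2

**Proof of Lemma 2.2.** The leader blocks every incorrect announcement, so a follower that decodes does so correctly. Hence there are no collisions in $(T_0,\sigma]$, and the leader leaves $\hat A$ at most $\Lambda^2$ times. With sums over $t\in(T_0,\sigma]$, the regret against $A$ is at most
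$$\Lambda^2+\sum_{i\in\hat A\setminus A}\sum_t(\lambda-r_t(i))+\sum_{i\in A\setminus\hat A}\sum_t(r_t(i)-\lambda).$$

Every complete window ending before $\sigma$ passes its test. Thus, for $i\in\hat A$, the inner sum is at most $\Lambda^3+\Lambda^2$.

For $i\notin\hat A$, the multiplier of $V_i$ is $\nu_i/\lambda$ or $(1-\nu_i)/(1-\lambda)$, so $V_i$ stays positive. In a round $t\le\sigma$, its conditional expected increment is $\kappa_i(\lambda-r_t(i))/(K\Lambda^{10})$. Since $\{t\le\sigma\}$ is determined before round $t$ and $\kappa_i\ge\varepsilon$,
$$\mathbb E\sum_t(r_t(i)-\lambda)=\frac{K\Lambda^{10}}{\kappa_i}\big(1-\mathbb E[V_i\text{ after round }\sigma]\big)\le Ku\Lambda^{10}.$$
This proves the regret bound.

During $(\sigma,\sigma+D]$, the first alarmed player blocks each arm for a full window. A player still monitoring that arm receives at most $\Lambda^2$ in the window. This is less than $\lambda\Lambda^3$ because $\lambda\ge2/u>1/\Lambda$, so that player raises an alarm. ∎

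**Proof of Lemma 2.3.** Take $T$ large. Let $\mathcal E$ be the event that all estimates are within $\varepsilon$ of their means and all followers decode. Accurate estimates imply $\hat A=A^\star$. Hoeffding's inequality then gives
$$\Pr(\mathcal E^c)\le2K\exp(-2u)+m(1-\mu_m)^u,$$
which has the stated order because $\mu_m\ge\Delta$. On $\mathcal E$, we have $\mu_m-4\varepsilon\le\lambda\le\mu_m-\varepsilon$ and $|\nu_i-\mu_i|\le\varepsilon$. The leader's arm has mean at most $\mu_m+2\varepsilon$.

Condition on any outcome in $\mathcal E$, and fix $i>m$. The samples of arm $i$ before the first alarm form an initial segment of an i.i.d. Bernoulli$(\mu_i)$ sequence. The corresponding multiplier $X\in[\varepsilon,1/\varepsilon]$ satisfies, uniformly on $\mathcal E$ as $T\to\infty$,
$$\mathbb E\ln X\to\mathrm{kl}(\mu_i,\mu_m),\qquad\mathbb EX^{-1/2}\to\sqrt{\mu_i\mu_m}+\sqrt{(1-\mu_i)(1-\mu_m)}<1.$$
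Thus $V_i^{-1/2}$ is a nonnegative supermartingale along this sequence. By Ville's inequality, $V_i$ falls to $\Lambda^{-10}$ with probability at most $\Lambda^{-5}$.

Fix $0<\gamma_i<\mathrm{kl}(\mu_i,\mu_m)$. By Hoeffding's inequality and a union bound, $V_i>T$ after every number of samples $l\ge\ln T/\gamma_i$, except with probability $\exp(-\Omega(\Lambda/\ln^2\Lambda))$. The probability of ever sampling $i$ while $V_i>T$ is at most $\Lambda^{-10}$. Hence, except with probability $O(\Lambda^{-10})$, each $i>m$ is sampled at most $\lceil\ln T/\gamma_i\rceil$ times, and the limit of $\Lambda^2$ samples is not reached.

If a window test causes the first alarm, some optimal arm has total reward below $\lambda\Lambda^3+\Lambda^2$ in that window. This has probability at most $mT\exp(-\varepsilon^2\Lambda^3/2)$. The total alarm probability is therefore $O(\Lambda^{-5})$.

Finally, only the leader's outside samples incur expected regret in $(T_0,\sigma]$. Their cost is at most
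$$\sum_{i>m}(\mu_m+2\varepsilon-\mu_i)\lceil\ln T/\gamma_i\rceil+O(\Lambda^{-8}).$$
Letting $T\to\infty$ and then $\gamma_i\uparrow\mathrm{kl}(\mu_i,\mu_m)$ completes the proof. ∎

The next lemma collects properties of exponential weights on $m$-sets. Part (c) controls a cumulant through a positive harmonic function, a method used by Michelen and Sahasrabudhe (2019).

**Lemma A.1.** Let $P(A)\propto\exp(\theta\cdot A)$ on $\mathcal A$ have mean $z$. Draw pairs $\{a_j,b_j\}$ from $P$ as in Algorithm 2.

(a) Given the unordered pairs, $A$ contains an independent uniform element of each pair. Distinct coordinates of $A$ have nonpositive covariance, and
$$\mathrm{Var}(v\cdot A)=\tfrac12\,\mathbb E\sum_j(v_{a_j}-v_{b_j})^2.$$

(b) If $x_i\le1/2$ for all $i$, then $\ln\mathbb E\exp(x\cdot A)\le x\cdot z+2\sum_iz_ix_i^2$.

(c) If $v\in[0,n]^K$ and $\eta=1/(16n)$, then
$$\ln\mathbb E\exp(-\eta v\cdot A)\le-\eta v\cdot z+\eta^2\mathrm{Var}(v\cdot A).$$
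The distribution proportional to $P(A)\exp(-\eta v\cdot A)$ has mean at most $2z$ coordinatewise.

*Proof.* (a) The probability of $A$, $A'$ and a given matching is $P(A)P(A')/|A\setminus A'|!$. It is unchanged when the two elements of a pair are exchanged between $A$ and $A'$. This proves the first claim. The variance formula follows from $\mathrm{Var}(v\cdot A)=\frac12\mathbb E(v\cdot(A-A'))^2$. Likewise, $\mathrm{Cov}(A_i,A_l)=-\frac12\Pr(\{i,l\}\text{ is a pair})$ for $i\ne l$.

(b) Suppose first that all $x_i$ have the same sign. Tilting one coordinate at a time gives
$$\mathbb E\exp(x\cdot A)=\prod_i\big(1+z_i'(\exp(x_i)-1)\big),$$
where $z_i'$ is the mean of $A_i$ after tilting by $x_1,\dots,x_{i-1}$. Part (a) applies to every tilt, so $(z_i'-z_i)x_i\le0$. Hence $\ln\mathbb E\exp(x\cdot A)\le\sum_iz_i(\exp(x_i)-1)$.

For general $x$, apply Cauchy–Schwarz to its positive and negative parts. This gives the upper bound $\frac12\sum_iz_i(\exp(2x_i)-1)$. Now use $\exp(y)\le1+y+y^2$ for $y\le1$.

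(c) Let $F(\zeta)=\mathbb E\exp(-\zeta v\cdot A)$. For real $s$, let $\mathbb E_s$ denote expectation under the tilt by $-sv$. By (a),
$$\frac{|F(s+\mathrm iy)|^2}{F(s)^2}=\mathbb E_s\prod_j\cos\big(y(v_{a_j}-v_{b_j})\big).$$
The right side is positive for $|y|<\pi/(2n)$ and nonincreasing in $y$ on $[0,\pi/(2n))$. Thus $\varphi=\ln F$ is analytic in this strip and real on the real axis. The Cauchy–Riemann equations give $\mathrm{Im}\,\varphi'\ge0$ in the upper half of the strip. For $\vartheta\in[0,\pi]$, therefore,
$$0\le\mathrm{Im}\,\varphi'\big(s+\exp(\mathrm i\vartheta)/n\big)=\sum_{l\ge1}\frac{\varphi^{(l+1)}(s)}{l!\,n^l}\sin(l\vartheta).$$
Integrating against the nonnegative functions $2\sin\vartheta\pm\sin2\vartheta$ yields $|\varphi'''(s)|\le4n\varphi''(s)$. Hence $\varphi''(s)\le2\varphi''(0)=2\mathrm{Var}(v\cdot A)$ on $[0,\eta]$. Taylor's theorem gives the inequality.

Finally, $\sum_lA_l$ is constant, so (a) gives
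$$\frac{d}{ds}\mathbb E_sA_i\le n\sum_{l\ne i}|\mathrm{Cov}_s(A_i,A_l)|=n\mathrm{Var}_s(A_i)\le n\,\mathbb E_sA_i.$$
Thus $\mathbb E_\eta A_i\le2z_i$. ∎

**Proof of Lemma 2.4.** The rounds $t\in J_e$ correspond to disjoint intervals $(M([t-1]),M([t])]$ inside $(M([t_e-1]),d_e]$. By the definition of $d_e$, each epoch adds at most $W$ to the length of the union of the latter intervals. Hence $\sum_eM(J_e)\le WE$.

Fix an epoch $e$. Let $\mathbb E_e$ condition on the whole table, the side randomness, $t_e$, and all $\omega_s$ with $s<t_e$. This fixes $n=n_e$, $P_e$ and $J_e$, while the draws of the epoch remain fresh. Put
$$\beta=16n,\qquad v=\sum_{t\in I_e}(\mathbf 1-r_t),\qquad\mathcal V=\mathrm{Var}_{A\sim P_e}(v\cdot A).$$

*The players' loss.* Condition also on the unordered pairs and on $\tau$. For a player with pair $\{a,b\}$, write $\delta_t=r_t(a)-r_t(b)$. Its expected non-exploration reward in a round $t\le\tau$ is $(r_t(a)+r_t(b))/4$. For $t>\tau$, both $t$ and $\tau$ are non-exploration rounds with probability $1/4$. The expected reward therefore has the additional term
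$$\tfrac14\,\mathbb E\big[r_\tau(c_j)\big(r_t(c_j)-r_t(c_j')\big)\big]=\delta_\tau\delta_t/16.$$
Averaging over $\tau$ and summing over $t$, these terms total
$$\frac1{16n}\sum_{s<t}\delta_s\delta_t=\frac{(\sum_t\delta_t)^2-\sum_t\delta_t^2}{32n}\ge\frac{(v_a-v_b)^2}{32n}-\frac1{32}.$$
By Lemma A.1(a), the total expected non-exploration reward is at least $\frac12\sum_tr_t\cdot z+\mathcal V/\beta-m/32$. By (2) and $p\ge K^2T$, the expected exploration reward is at least $\frac12\sum_tr_t\cdot z-\frac12$. Thus
$$\mathbb E_e\sum_{t\in I_e}(\mathbf 1-r_t)\cdot A_t\le v\cdot z-\mathcal V/\beta+K.\tag{3}$$

*The potential.* Let $\tilde v\le\hat v$ be the estimate obtained when no success is omitted. It has mean $v$, and pairwise independence gives $\mathrm{Var}(\tilde v_i)\le n/q_i$. Let $P'$ be the tilt of $P_e$ by $-v/\beta$, and put $x=(v-\tilde v)/\beta$. Then $x_i\le1/16$ and $\mathbb E_ex=0$. Since $\Phi_\beta$ decreases in each coordinate,
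$$\Phi_\beta(L_e)-\Phi_\beta(L_{e-1})\le\beta\ln\mathbb E_{P_e}\exp(-v\cdot A/\beta)+\beta\ln\mathbb E_{P'}\exp(x\cdot A).$$
By Lemma A.1(c), the first term is at most $-v\cdot z+\mathcal V/\beta$. By parts (b) and (c) and by (2), the second has expectation at most $(2/\beta)\sum_i2z_in/q_i\le K$. Adding (3) cancels the variance terms:
$$\mathbb E_e\Big[\sum_{t\in I_e}(\mathbf 1-r_t)\cdot A_t+\Phi_\beta(L_e)-\Phi_\beta(L_{e-1})\Big]\le2K.\tag{4}$$

*Changing the temperature.* The function $\beta\mapsto\Phi_\beta(L)$ is convex, with derivative $H(P_{\beta,L})\le K$. By minimality in (1), increasing $n$ from $n_{e-1}$ to $n_e-1$ raises $\Phi_{16n}(L_{e-1})$ by at most $16W$. The last unit adds at most $16K$. With $\Phi_0(0)=0$, we obtain
$$\Phi_{16n_e}(L_{e-1})-\Phi_{16n_{e-1}}(L_{e-1})\le16(W+K).\tag{5}$$

*The comparator.* Fix $A\in\mathcal A$. Only successes in $J_e$ can be omitted, so $\mathbb E_e[\hat v\cdot A]\le v\cdot A+M(J_e)$. Also $\Phi_{16n_E}(L_E)\ge-L_E\cdot A$. Sum (4) over epochs and telescope using (5). Rounds after $T$ contribute no regret, so
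$$R^\circ(A)\le\big(2K+16(W+K)+W\big)\mathbb E[E]\le35W\,\mathbb E[E].\qquad∎$$

**Proof of Lemma 2.5.** Every epoch $e<E$ satisfies (1), and $\sum_e(n_e-n_{e-1})/n_e\le1+\ln T\le\Lambda$. By Cauchy–Schwarz,
$$E-1\le\sum_{e<E}\sqrt{\frac{(n_e-n_{e-1})H(P_e)}W}\le\sqrt{\frac\Lambda W\sum_{e<E}n_eH(P_e)}.\tag{6}$$

The binary entropy of $y$ is at most $y(1-\ln y)\le y\ln(KT)+1/(KT)$. Apply this with $y=|z_i-A_i|$ and use subadditivity of entropy. Since $\sum_i|z_i-A_i|=2\sum_{i\notin A}z_i$, inequality (2) gives
$$H(P_e)\le8\Lambda\sum_{i\notin A}q_i+1/T.$$
Each round of the epoch satisfies $\mathbb E_e|A_t\setminus A|\ge\sum_{i\notin A}q_i$. The event $\{e<E\}$ is fixed under $\mathbb E_e$ and implies $I_e\subseteq[T]$. Therefore
$$\mathbb E\sum_{e<E}n_eH(P_e)\le8\Lambda N(A)+1.$$
The claim follows from (6), Jensen's inequality, $\Lambda\le W$ and $N(A)\le mT$. ∎

**Proof of Theorem 2.1.** Suppose an alarm is raised with $\sigma+D<T$, and condition on the rewards and play through round $\sigma+D$. By Lemma 2.2, all starting times for Algorithm 4 are then fixed and at most $D$ apart. Its randomness has not yet been used, so Theorem 3.1 applies to the conditional law of the table.

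Write $x=W\,\mathbb E[E]$ under this conditioning. By Lemma 2.4, the remaining regret against every $A$ is at most
$$37x+O(K^{12}\Lambda^3).\tag{7}$$
In all cases, Lemma 2.2 bounds the expected regret up to round $\sigma+D$ by $m(T_0+D)+O(K^2\Lambda^{11})$.

(i) Lemma 2.5 gives $x\le2W+3\Lambda\sqrt{mWT}$, and $\Lambda^2W=O(\Gamma)$.

(iii) Let $C'$ be the conditional expected corruption in the remaining rounds. Its mean is at most $C$. The set $A_t$ and the event $\{t\ge t_1\}$ depend only on earlier rewards and on randomness independent of the table. Also $\mu\cdot(A^\star-A_t)\ge\Delta|A_t\setminus A^\star|$. Hence
$$\Delta N(A^\star)\le R^\circ(A^\star)+C'\le35x+C'.$$
Lemma 2.5 now gives $x\le2W+3\Lambda\sqrt{W(35x+C')/\Delta}$. Solving this inequality yields
$$x=O\big(\Gamma/\Delta+\sqrt{\Gamma C'/\Delta}\big).\tag{8}$$
Substitute (8) into (7) and remove the conditioning by Jensen's inequality.

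(ii) Fix the instance. Steps 1–2 cost $O(\Lambda^{3/4})$. By (7) and (8) with $C'=0$, the conditional expected regret after any alarm is $O(\Lambda^5)$. Given $\mathcal E$, Lemma 2.3 therefore bounds the remaining regret by $(c(\mu)+o(1))\ln T+O(1)$. Given $\mathcal E^c$, Lemma 2.2 together with (7) and (8) bounds it by $O(\Lambda^{11})$. Since $\Lambda^{11}\Pr(\mathcal E^c)\to0$, the claim follows. ∎

### A.2 Proofs and Auxiliary Results for Section 3

In the next three lemmas, the reward table is fixed. A *hit* for label $\chi$ is a round named $(\alpha,\chi)$ with $r_t(\alpha)=1$. It is *$s$-clean* if the sequence $Z$ drawn from $\omega_s$ has $Z_t<p$. A round is *free* for player $j$ if $r_t(\xi_{t,j})=1$ and $\xi_{t,j}\ne\xi_{t,j'}$ for all $j'\ne j$.

**Lemma A.2 (Regularity).** With probability at least $1-1/(KT)$, the following hold for all intervals $J\subseteq[T]$, labels $\chi$, indices $s\in[T]$ and players $j$:

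(a) $J$ contains at most $2\rho M(J)+4k$ hits for $\chi$.

(b) $J$ contains at least $\rho M(J)/4-4k$ hits for $\chi$ that are $s$-clean.

(c) $J$ contains at least $M(J)/(12K)-4k$ void rounds that are free for $j$.

*Proof.* Bellare and Rompel (1994) show that, for even $k\ge4$, a sum $X$ of $k$-wise independent $[0,1]$-valued variables with mean $\nu$ satisfies
$$\Pr(|X-\nu|\ge a)\le8\big((k\nu+k^2)/a^2\big)^{k/2}.$$
For $a=\nu/2+4k$, this is at most $8\cdot2^{-k}$. The three counts are sums of this type. Their means are $\rho M(J)$, $\rho M(J)/2$ and at least $M(J)/(6K)$, respectively. The last bound uses $(1-1/K)^{m-1}\ge1/3$. A union bound over $O(QT^3)$ counts completes the proof. ∎

A *pattern* of size $n$ is a set of $n$ cells $(t,i)\in[T]\times[K]$ with distinct times. Let $S$ be a nonempty set of at most $m$ words. A cell $(t,i)$ is *silent* if $f_w(t)=\bot$ for all $w\in S$. It *isolates* $w\in S$ if $f_w(t)=i$ and all other words of $S$ have value $\bot$ at time $t$.

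We call $S$ *bad* for the pattern if it has fewer than $n/2$ silent cells, or if some $w\in S$ is isolated by fewer than $n/(16K^2)$ cells.

**Lemma A.3 (Codebook).** There is a codebook with the following property. For each $\mathcal U\in\{\mathcal N,\mathcal W\}$ and every pattern of size $n\ge n(\mathcal U)$, some *exceptional set* of at most $mh$ words meets every bad subset of $\mathcal U$.

*Proof.* Choose all $f_w(t)$ independently, giving each arm probability $1/(4K^2)$. For a fixed $S$, a cell is silent with probability at least $3/4$. It isolates a given word with probability at least $3/(16K^2)$. By Hoeffding's and Chernoff's inequalities, $S$ is bad with probability at most
$$\exp(-n/8)+m\exp\big(-n/(24K^2)\big)\le K\exp\big(-n/(24K^2)\big).$$
These events are independent for disjoint sets of words. The probability that some pattern of size $n$ has $h$ disjoint bad subsets of $\mathcal U$ is therefore at most
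$$(KT)^n\Big(|\mathcal U|^mK\exp\big(-n/(24K^2)\big)\Big)^h\le(KT)^n\exp\big(-hn/(48K^2)\big)\le8^{-n}.$$
The sum over $n$ and both choices of $\mathcal U$ is less than one. Fix a codebook for which none of these events occurs. The union of a maximal disjoint family of bad sets is then an exceptional set. ∎

Call a round *live* if $r_t\ne0$. *Live time* counts live rounds from the round in which the leader begins listening.

**Lemma A.4 (Seed agreement).** With probability $1-O(1/(KT))$, the conclusions of Lemma A.2 hold, and at most $y_6$ units of live time elapse before $t_1$. Moreover, if $t_1\le T$, then in round $t_1$ all followers have the leader's seed and are in meeting 1 with no bits recorded.

*Proof.* Associate each live round with the cell of its lowest-indexed rewarded arm. An interval of live time then defines a pattern. We use only intervals completed by round $T$. This suffices because no player's count exceeds live time.

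Let $X$ be the union of the exceptional sets of all such patterns. It depends only on the table, and $|X|\le2mhT^2$. Each of the $m$ drawn nonces is uniform on $2^k$ values. Except with probability $1/(KT)$, none of them occurs in any word of $X$. Then neither a follower's nonce nor the leader's message belongs to $X$, and no message in $X$ lists a follower's nonce.

We use two estimates. Consider a pattern of size $n\ge n(\mathcal U)$, and suppose the transmitted words lie in $\mathcal U\setminus X$ and are fixed before the pattern begins. The variables $\xi$ in its rounds are independent of those words. When everyone idles, a given player succeeds on a given cell with probability at least $1/(3K)$.

- *Progress.* The transmitted words have at least $n/2$ silent cells. If everyone idles or transmits throughout, each player gains at least $n/(12K)$ successes, except with probability $\exp(-n/(48K))$.
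- *Elimination.* Suppose at most $m-1$ words are transmitted. Adding any other $w\in\mathcal U$ outside the pattern's exceptional set gives a set that is not bad. Everyone idles on the cells isolating $w$. A player listening throughout therefore retains $w$ with probability at most $\exp(-n/(48K^3))\le(KT|\mathcal U|)^{-2}$.

We apply these estimates to a constant number of intervals. After union bounds over players and words, their total failure probability is $O(1/(KT))$.

All followers are transmitting when the leader begins listening, and they continue through live time $y_1$. By progress, the leader finishes listening by then. It never discards a follower's nonce, since that follower blocks the relevant arm. Elimination on $(0,y_0]$ leaves at most $m-1+mh\le Kh$ nonces, so its message is well defined.

By live time $y_1\ge2D$, all counters have started. Each interval $(y_l,y_{l+1}]$ with $l\ge1$ has at least $48Ky_l$ live rounds. Progress for $l=1,2$ shows that every follower starts listening by live time $y_2$ and finishes by $y_3$. Its listening period begins after $y_1$ and contains $(y_2,2y_2]$. The leader transmits throughout that period, so the true message survives. By elimination, any other surviving message belongs to $X$ and does not list the follower's nonce. Every follower therefore adopts the correct seed.

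The followers idle through live time $y_4$. Progress for $l=3$ shows that the leader stops transmitting by then. From that point until $t_1$, everyone idles in void rounds. Lemma A.2(c) shows that all followers enter meeting 1 by live time $y_5$, and that the leader's count reaches $y_5$ between live times $y_5$ and $y_6$. While any follower is in the meeting before $t_1$, the leader endorses nothing, so no bit is recorded. ∎

**Proof of Theorem 3.1.** Define an ideal game using the real starting round $t_1$ and the leader's strings $\omega_s$. If the first upload never begins, put $t_1=T+1$. The side randomness consists of the nonces, the seed and the variables $\xi$. Omit a success in $J_e$ exactly when no real player records it for a report.

The real leader never uses $\omega_s$ before round $s$. This therefore defines a valid ideal game, whether or not communication succeeds. We now work on the event of Lemma A.4.

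*Correctness.* We show by induction that, when upload $e$ begins, all followers are in meeting $e$ with no bits recorded, and all earlier plans agree with the ideal ones. Lemma A.4 gives the case $e=1$.

During the upload, the leader blocks every plan label, so all followers remain in the meeting. Every hit for a tick or a true report label gives the leader a success, and false report labels give none. By Lemma A.2(a), collecting $44k$ tick successes requires mass at least $W_0$. By part (b), an interval of that mass contains a hit for every label. The leader therefore receives all reports correctly and computes the ideal plan $e$. Part (b) also shows that mass $10W_0$ supplies at least $44k$ ticks. Hence the upload has mass at most $10W_0+K$.

During the download, consider a $t_e$-clean hit named $(\alpha,\chi)$. Any player following plan $e$ leaves $\alpha$ to the listener, by the swap rule. A player in a meeting blocks $\alpha$ only as a speaker who does not endorse $\chi$. Thus clean ticks succeed, as do clean true plan labels whose listener is still in meeting $e$. The same mass bounds apply. Every follower learns the plan no later than the end of the download, and none records a false bit.

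A follower can enter meeting $e+1$ only from round $t_{e+1}$ onward. The leader is then in meeting $e$ or $e+1$, and it blocks labels with the new parity until download $e+1$. When upload $e+1$ begins, all followers have entered that meeting. This completes the induction.

*Cost.* Each of the leader's meetings has mass at most $W$, including one cut off by the horizon. Meeting $e$ begins in round $t_e$ or immediately after meeting $e-1$, whichever is later. By induction, each of its rounds satisfies $M([t])\le d_e$. Hence all players follow plan $e$ throughout $I_e\setminus J_e$.

Real rewards can fall short of ideal rewards in two ways. The rounds in $J_e$ cost at most $M(J_e)$. In addition, if $\tau\in J_e$, a player may miss a success in round $\tau$ and later pull $c'_j$ instead of $c_j$. It stays within its own pair, so this causes no collision. The total cost of such errors is at most
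$$n_e\,\mathbf 1\{\tau\in J_e\}\,\|r_\tau\|_1,$$
whose expectation under $\mathbb E_e$ is $M(J_e)$. By Lemma 2.4, the two costs sum in expectation to at most $2W\,\mathbb E[E]$.

The rounds before $t_1$ cost at most $m(2D+y_6)$. Since $\ln|\mathcal W|=O(K^3\Lambda^2)$, we have $y_1=O(K^6\Lambda^3)$, so this cost is $O(K^{12}\Lambda^3)$. Finally, failure of the event in Lemma A.4 contributes $O(mT/(KT))=O(1)$. ∎
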